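\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}

\newcounter{idx}
\newtheorem{thm}[idx]{Theorem}
\newtheorem{lem}[idx]{Lemma}
\newtheorem{cor}[idx]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[idx]{Definition}
\newtheorem{remark}[idx]{Remark}

\newcommand{\sol}{\operatorname{sol}}
\newcommand{\suc}{\operatorname{succ}}
\newcommand{\EE}{\mathbb E}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\NPpoly}{\mathrm{NP/poly}}

\begin{document}

\title{Sharp bounds on the success probability of witness isolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Valiant--Vazirani procedure isolates a satisfying assignment of a circuit with $n$ inputs with probability $\Omega(1/n)$. Dell, Kabanets, van Melkebeek, and Watanabe asked whether this probability can be improved. We show that for every $\delta>0$, an efficient procedure with success probability $n^{-1+\delta}$ would imply $\coNP\subseteq\NPpoly$, and so would collapse the polynomial hierarchy. If unsatisfiability of $3$-CNF formulas requires nondeterministic circuits of exponential size, then the order $1/n$ is optimal.

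These bounds hold for procedures that may inspect the whole circuit and use advice and nondeterminism. They extend to procedures that may keep up to $K$ assignments, for which the optimal order is $\log(2K)/n$ under the same exponential hypothesis. The proofs use a halving adversary resembling one from mistake-bounded online learning with delayed, ambiguous reinforcement.
\end{abstract}

\section{Introduction}

We study witness isolation \cite{VV}. A \emph{pruning procedure} is an efficient randomized algorithm which receives a Boolean circuit $C$ with $n$ inputs and returns a circuit $C'$ on the same inputs, such that every satisfying assignment of $C'$ also satisfies $C$. It succeeds if $C'$ has exactly one satisfying assignment. By imposing a random number of random linear equations, Valiant and Vazirani obtained success probability $\Omega(1/n)$ for every satisfiable $C$. If $\mathrm P=\NP$, then a procedure can succeed with probability $1$, so any limit on the success probability must rest on a hardness assumption.

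In \cite{DKMW}, Dell, Kabanets, van Melkebeek, and Watanabe asked whether the probability $\Omega(1/n)$ is improvable. They proved that a nonuniform procedure with constant success probability greater than $2/3$ exists if and only if $\NP\subseteq\Ppoly$. They also proved a bound of $O(1/n)$ for a class of black-box procedures. For general procedures, this left the range from $1/n$ to $2/3$. A recent preprint of Ben Daniel \cite{BD} derives $\NP\subseteq\Ppoly$ from any positive constant success probability, and even from probability of order $1/\log|C|$, where $|C|$ is the description length.\footnote{Our account of this preprint is from memory. No proof below depends on it.} Its proof compiles many circuits into one whose solutions carry tags, and shows that no set of tags isolates at many scales at once. To our knowledge, the range from $1/n$ to $1/\log n$ has remained open.

A related line of work lets a nondeterministic machine choose the witness. Hemaspaandra, Naik, Ogihara, and Selman \cite{HNOS} proved that the polynomial hierarchy collapses if a single-valued NP function can find satisfying assignments. Ogihara \cite{Ogihara} extended this to algorithms that make $c\log|C|$ queries to such a function, for $c<1$.

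Our approach resembles an adversary strategy of Feng, Geneson, Lee, and Slettnes \cite[Section 3]{FGLS} for online learning with delayed, ambiguous reinforcement. For threshold functions, $r$ simultaneous inputs divide the candidates into at most $r+1$ classes. Their adversary instead bisects the remaining candidates in each of $r$ successive subrounds, which produces $2^r$ classes. We play a similar strategy against a pruning procedure, with satisfying assignments as the candidates. The adversary starts with $2^r$ classes of assignments and discards half of the remaining classes in each subround. Each bisection loses an isolated assignment with probability $1/2$, so a procedure that does not react to the bisections cannot succeed with probability more than $2/r$ at every stage.

A general procedure sees the circuit and can react, and there are too many assignments to observe its reaction by listing the survivors. The new observation is that the reaction has a known direction. When the adversary makes part of the circuit unsatisfiable, the procedure must compensate by keeping \emph{more} assignments elsewhere. These assignments can be guessed and verified, so they certify unsatisfiability.

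In Section~\ref{section:hashing}, we define a model that includes both pruning procedures and nondeterministic choice of witnesses. We record the standard bound from linear hashing, which leaves between $1$ and $K$ assignments with probability $\Omega(\log(2K)/n)$. In Section~\ref{section:adversary}, we present the adversary strategy.

In Section~\ref{section:nondet}, we prove our main results. Improving the hashing bound by a factor of $n^\delta$, for any $\delta>0$ and any $K$, implies $\coNP\subseteq\NPpoly$, even if the procedure only handles $3$-CNF formulas (Theorem~\ref{theorem:main}). This inclusion collapses the polynomial hierarchy to its third level \cite{Yap}. It is a weaker conclusion than $\NP\subseteq\Ppoly$, but in our model it is equivalent to the existence of such an improvement. Under an exponential hardness hypothesis, the hashing bound is sharp up to a constant factor (Theorem~\ref{theorem:tight}).

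In Section~\ref{section:det}, we obtain deterministic circuits for NP from pruning procedures with larger success probability. Probability $n^{-1/2+\delta}$ on circuits of all sizes gives circuits of quasipolynomial size, and probability $1/(\log n)^{O(1)}$ gives $\NP\subseteq\Ppoly$. Section~\ref{section:future} lists the questions that remain.

\section{Bounds from linear hashing}\label{section:hashing}

In this section, we define the model and exhibit a strategy for isolation. All logarithms are in base $2$. For a circuit $C$, we write $\sol(C)$ for its set of satisfying assignments, or \emph{solutions}. We assume that $|C|$ is at least the number of inputs of $C$. A nondeterministic circuit accepts an input if some setting of its auxiliary inputs makes it output $1$. The class $\NPpoly$ consists of the languages with nondeterministic circuits of polynomial size.

\begin{dfn}
A \emph{filter} $T$ is given by a polynomial $q$ and a language $R\in\NPpoly$. For a circuit $C$ and a string $\rho\in\{0,1\}^{q(|C|)}$, the filter keeps the set
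\[T(C,\rho)=\{x\in\sol(C):(C,\rho,x)\in R\}.\]
If $\rho$ is longer, then the extra bits are ignored. The filter is a \emph{pruning procedure} if $R\in\Ppoly$. For an integer $K\ge1$ and uniformly random $\rho$, let
\[\suc_K(T,C)=\Pr\big(1\le|T(C,\rho)|\le K\big),\]
and let $\suc_K(T,n)$ be the infimum of $\suc_K(T,C)$ over satisfiable circuits $C$ with $n$ inputs.
\end{dfn}

\begin{remark}
The case $R\in\Ppoly$ is the nonuniform version of the notion in the introduction, since $C'$ can be taken to be the circuit that tests whether $x\in T(C,\rho)$. General filters also cover reductions in which $C'$ has new variables and each solution of $C'$ can be efficiently decoded to a solution of $C$. In that case, the filter keeps the decoded solutions.
\end{remark}

The next lemma is the usual second moment estimate for linear hashing \cite{CW,VV}. A version over $\mathbb F_p$ underlies the multi-class lower bound in \cite[Section 4]{FGLS}.

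\begin{lem}\label{lemma:hash}
Let $S\subseteq\mathbb F_2^n$, let $d\ge0$, and let $h:\mathbb F_2^n\to\mathbb F_2^d$ be a uniformly random affine map. Put $X=|\{x\in S:h(x)=0\}|$ and $\lambda=|S|/2^d$. Then for all $t>0$,
\[\Pr(X=1)\ge\lambda-\lambda^2,\qquad \Pr(X\ge1)\ge\frac{\lambda}{1+\lambda},\qquad\Pr(X\ge t)\le\frac\lambda t.\]
\end{lem}

\begin{proof}
The values of $h$ at two distinct points are uniform and independent, so $\EE X=\lambda$ and $\EE[X(X-1)]\le\lambda^2$. The first bound holds because the indicator of $X=1$ is at least $X-X(X-1)$. The second follows from $(\EE X)^2\le\Pr(X\ge1)\,\EE[X^2]$. The third is Markov's inequality.
\end{proof}

The following is the theorem of Valiant and Vazirani, with a routine extension to $K>1$.

\begin{thm}\label{theorem:vv}
There is a pruning procedure $T$ with $\suc_K(T,n)\ge\frac{\log(2K)}{200n}$ for all $n\ge1$ and $1\le K\le2^n$.
\end{thm}

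\begin{proof}
Let $D$ be the least power of $2$ with $D\ge n+2$, so $D\le4n$. With probability $1/2$, the procedure keeps every solution. Otherwise, it picks $d\in\{0,\dots,D-1\}$ uniformly and keeps the solutions on which a random affine map to $\mathbb F_2^d$ vanishes.

If $1\le|\sol(C)|\le K$, then the first option suffices. Suppose that $|\sol(C)|>K$, and let $\lambda=|\sol(C)|/2^d$. One value of $d$ has $1/4<\lambda\le1/2$, and it succeeds with probability at least $3/16$ by Lemma~\ref{lemma:hash}. At least $\lfloor\log K\rfloor-2$ other values have $1\le\lambda\le K/4$, and each of them succeeds with probability at least $1/2-1/4$. Since $\max(1,\lfloor\log K\rfloor-1)\ge\log(2K)/4$, the success probability is at least
\[\frac12\cdot\frac{\log(2K)}{4D}\cdot\frac3{16}\ge\frac{\log(2K)}{200n}.\qedhere\]
\end{proof}

\section{A strategy for the adversary}\label{section:adversary}

In this section, we show that a filter with high success probability must treat satisfiable and unsatisfiable subcircuits differently. Fix positive integers $\ell,k,m,n,s$ with $n\ge m(\ell+k)$ and $s\ge\max(\ell,2)$, and let $r=mk$. Let $I$ be a set of circuits with $\ell$ inputs and description length at most $s$. Let $I_0$ and $I_1$ be the sets of its unsatisfiable and satisfiable members, and assume that both are nonempty.

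\begin{dfn}
A \emph{slot} is a pair $(i,b)$ with $1\le i\le m$ and $b\in\{0,1\}^k$. An \emph{array} $\Phi$ assigns a circuit $\varphi_{i,b}\in I$ to each slot. The circuit $C_\Phi$ has $n$ inputs. They consist of $b_1,\dots,b_m\in\{0,1\}^k$, of $w_1,\dots,w_m\in\{0,1\}^\ell$, and of $n-m(\ell+k)$ padding bits. It accepts if the padding bits are zero and
\[\varphi_{i,b_i}(w_i)=1\quad\text{for all }1\le i\le m.\]
The \emph{label} of an assignment is the string $b_1b_2\cdots b_m\in\{0,1\}^r$.
\end{dfn}

We may use any fixed rule that writes down such a circuit $C_\Phi$ in time polynomial in $sn2^k$. We take $\rho$ long enough to serve for every array. Given a filter $T$ and a string $v$ of length at most $r$, let $N_v(\Phi,\rho)$ be the number of members of $T(C_\Phi,\rho)$ whose label begins with $v$.

\begin{dfn}
The slot $(i,b)$ is \emph{live} for $v$ if some string in $\{0,1\}^r$ begins with $v$ and has $b$ as its $i^{th}$ block. A \emph{probe} $\pi$ consists of a string $v$, a string $\rho$, one \emph{free} slot which is not live for $v$, and a member of $I$ for each other slot, where the slots that are live for $v$ receive members of $I_1$. For $\varphi\in I$, we define $N_\pi(\varphi)=N_v(\Phi,\rho)$, where $\Phi$ is obtained by placing $\varphi$ in the free slot.
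\end{dfn}

\begin{remark}\label{remark:free}
The solutions counted by $N_\pi(\varphi)$ do not use the free slot. Thus $\varphi$ affects $N_\pi(\varphi)$ only through the reaction of the filter.
\end{remark}

We measure the number of kept solutions with the function
\[\psi(t)=\log\big(1+\min(t,K)\big).\]
It is non-decreasing and concave on $[0,\infty)$, and $0\le\psi\le\log(2K)$. When $K=1$ and $t$ is an integer, $\psi(t)$ is the indicator of $t\ge1$.

\begin{lem}\label{lemma:adversary}
Suppose that
\begin{equation}\label{eq:success}
\suc_K(T,C_\Phi)\ge\frac{5\log(2K)}{mk}\quad\text{for every array $\Phi$ such that $C_\Phi$ is satisfiable.}
\end{equation}
Then for all probability distributions $\mu_0$ on $I_0$ and $\mu_1$ on $I_1$, there is a probe $\pi$ with
\[\EE_{\varphi\sim\mu_0}\psi(N_\pi(\varphi))-\EE_{\varphi\sim\mu_1}\psi(N_\pi(\varphi))\ge\frac1{r2^k}.\]
\end{lem}

\begin{proof}
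The adversary fixes one bit of the label in each of $r$ subrounds. For a string $u$ of length at most $r$, let $\EE_u$ denote expectation in the following experiment. The slots that are live for $u$ are filled from $\mu_1$, the other slots are filled from $\mu_0$, and $\rho$ is uniform, with all choices independent. A string in $\{0,1\}^r$ is the label of a solution exactly when all $m$ of its slots are live, which happens exactly when it begins with $u$. Hence $C_\Phi$ is satisfiable and $N_u=|T(C_\Phi,\rho)|$ in this experiment.

First we find the effect of a bisection when the array is left unchanged. Suppose that $|u|<r$. Since $N_u=N_{u0}+N_{u1}$, concavity gives
\[\tfrac12\psi(N_{u0})+\tfrac12\psi(N_{u1})\le\psi(N_u/2).\]
We have $\psi(t)-\psi(t/2)\ge0$ for all $t\ge0$, and for $1\le t\le K$ we have
\[\psi(t)-\psi(t/2)=\log\frac{2+2t}{2+t}\ge\log\frac43>\frac25.\]
Therefore \eqref{eq:success} implies that
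\begin{equation}\label{eq:loss}
\tfrac12\EE_u\psi(N_{u0})+\tfrac12\EE_u\psi(N_{u1})\le\EE_u\psi(N_u)-\frac{2\log(2K)}r.
\end{equation}

Next we show that the filter must recover part of this loss when the array changes. For $v\in\{u0,u1\}$, define
\[G(v)=\EE_v\psi(N_v)-\EE_u\psi(N_v).\]
Let $P_j$ and $G_j$ be the averages of $\EE_v\psi(N_v)$ and $G(v)$ over $v\in\{0,1\}^j$. Averaging \eqref{eq:loss} over $u\in\{0,1\}^{j-1}$ gives $G_j\ge P_j-P_{j-1}+2\log(2K)/r$ for $1\le j\le r$. Since $P_r\ge0$ and $P_0\le\log(2K)$,
\[\sum_{j=1}^rG_j\ge P_r-P_0+2\log(2K)\ge\log(2K)\ge1.\]
Thus there are $u$ and $v\in\{u0,u1\}$ with $G(v)\ge1/r$.

The experiments for $u$ and $v$ differ only in the slots that are live for $u$ but not for $v$. These slots all have the same index $i$, so there are at most $2^k$ of them. Change their distributions from $\mu_1$ to $\mu_0$ one at a time. One of these changes increases the expectation of $\psi(N_v)$ by at least $1/(r2^k)$, and we declare its slot to be free. The other entries and $\rho$ are independent of the free entry, and they have the same joint distribution before and after this change. By averaging, we can fix them to values in their support while keeping the increase. The slots that are live for $v$ then hold members of $I_1$, so we obtain the desired probe.
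\end{proof}

\section{Bounds for general filters}\label{section:nondet}

In this section, we turn probes into nondeterministic circuits for unsatisfiability, and then we choose parameters to match Theorem~\ref{theorem:vv}. We keep the notation of Section~\ref{section:adversary}. Members of $I$ are given to circuits as strings padded to length $s+1$, so $|I|\le2^{s+1}$.

\subsection{Certificates of unsatisfiability}

We need two standard lemmas. The first is a nonuniform form of the set lower bound protocol of Goldwasser and Sipser \cite{GS}. The second combines the minimax theorem with sampling, as in \cite{LY}. Drucker \cite{Drucker} also used minimax to turn the sensitivity of an algorithm to one of many instances into a collapse, in his work on instance compression.

\begin{lem}\label{lemma:count}
For each $\varphi\in I$, let $S_\varphi\subseteq\{0,1\}^n$. Suppose that the relation $x\in S_\varphi$ has a nondeterministic circuit of size $Q$. For every integer $a\ge1$ and every $0<\eta\le1$, there is a nondeterministic circuit of size polynomial in $Q$, $n$, $s$, and $1/\eta$ which accepts $\varphi\in I$ if $|S_\varphi|\ge a$ and rejects it if $|S_\varphi|\le2^{-\eta}a$.
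\end{lem}

\begin{proof}
If $a>2^n$, then the circuit can always reject. Otherwise, let $t=\lceil4/\eta\rceil$ and $d=\lfloor t\log a\rfloor\le tn$, and apply Lemma~\ref{lemma:hash} to the Cartesian power $S_\varphi^t$. If $|S_\varphi|\ge a$, then $\lambda\ge1$, so a random affine map to $\mathbb F_2^d$ has a zero in $S_\varphi^t$ with probability at least $1/2$. If $|S_\varphi|\le2^{-\eta}a$, then $\lambda\le1/8$, so this probability is at most $1/8$.

By Hoeffding's inequality and a union bound over $I$, there is a list of $O(s)$ affine maps for which the corresponding fraction is within $1/8$ of the probability for every $\varphi\in I$. Fix this list. The circuit guesses and verifies zeros in $S_\varphi^t$ for at least $3/8$ of the maps.
\end{proof}

\begin{lem}\label{lemma:minimax}
Let $0<\varepsilon\le1$. Suppose that for all distributions $\mu_0$ on $I_0$ and $\mu_1$ on $I_1$, some nondeterministic circuit $f$ of size at most $Q$ has $\EE_{\mu_0}f-\EE_{\mu_1}f\ge\varepsilon$. Then some nondeterministic circuit of size $(s/\varepsilon)^{O(1)}Q$ accepts every member of $I_0$ and rejects every member of $I_1$. The same statement holds for deterministic circuits.
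\end{lem}

\begin{proof}
Consider the finite zero-sum game in which one player picks $f$, the other picks $(\varphi_0,\varphi_1)\in I_0\times I_1$, and the first player receives $f(\varphi_0)-f(\varphi_1)$. The expected payoff against a mixed strategy of the second player depends only on its two marginals. By the minimax theorem, there is a distribution on circuits $f$ with $\EE f(\varphi_0)-\EE f(\varphi_1)\ge\varepsilon$ for all pairs.

By Hoeffding's inequality and a union bound, there are $M=O(s/\varepsilon^2)$ circuits $f_1,\dots,f_M$ whose average is within $\varepsilon/3$ of $\EE f(\varphi)$ for all $\varphi\in I$. Then $\sum_jf_j(\varphi_0)>\sum_jf_j(\varphi_1)$ for all pairs. Hence there is an integer $\tau$ such that a member $\varphi$ of $I$ lies in $I_0$ exactly when at least $\tau$ of the $f_j$ accept it. A nondeterministic circuit verifies this by guessing auxiliary inputs for each $f_j$ and counting the acceptances. In the deterministic case, there is nothing to guess.
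\end{proof}

Together with the adversary strategy, these lemmas give the following general bound.

\begin{thm}\label{theorem:general}
For every filter $T$, there is a constant $c\ge1$, depending only on $T$ and the rule for writing $C_\Phi$, with the following property. Whenever \eqref{eq:success} holds, some nondeterministic circuit of size at most $(sn2^k)^c$ accepts every member of $I_0$ and rejects every member of $I_1$.
\end{thm}

\begin{proof}
In this proof, \emph{small} means of size polynomial in $sn2^k$. Let $\Lambda=\log(1+K)$ and $\eta=1/(2r2^k)$. Since probabilities are at most $1$, \eqref{eq:success} implies that $\Lambda\le r\le n$.

Given $\mu_0$ and $\mu_1$, take the probe $\pi$ from Lemma~\ref{lemma:adversary}, and let $S_\varphi$ be the set counted by $N_\pi(\varphi)$. The relation $x\in S_\varphi$ has a small nondeterministic circuit. With $\pi$ hard-wired, it builds $C_\Phi$, checks that $x$ is a solution whose label begins with $v$, and verifies that $(C_\Phi,\rho,x)\in R$.

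For $0<\theta\le\Lambda$, let $f_\theta$ be the small circuit from Lemma~\ref{lemma:count} with $a=\lceil2^\theta-1\rceil$, using one fixed circuit for each value of $a$. If $\psi(N_\pi(\varphi))\ge\theta$, then $N_\pi(\varphi)\ge a$, so $f_\theta$ accepts $\varphi$. If $f_\theta$ accepts $\varphi$, then $1+N_\pi(\varphi)\ge2^{-\eta}(1+a)\ge2^{\theta-\eta}$, so $\psi(N_\pi(\varphi))\ge\theta-\eta$. Thus
\[\psi(N_\pi(\varphi))\le\int_0^\Lambda f_\theta(\varphi)\,d\theta\le\psi(N_\pi(\varphi))+\eta\]
for every $\varphi\in I$. By the choice of $\pi$,
\[\int_0^\Lambda\big(\EE_{\mu_0}f_\theta-\EE_{\mu_1}f_\theta\big)\,d\theta\ge2\eta-\eta=\eta.\]
Hence the integrand is at least $\eta/r$ for some $\theta$. The result follows from Lemma~\ref{lemma:minimax} with $\varepsilon=\eta/r$.
\end{proof}

\subsection{The optimal exponent}

We first use two slots for each index $i$ and polynomially many indices.

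\begin{thm}\label{theorem:main}
For every $0<\delta<1$, the following are equivalent.
\begin{enumerate}
\item $\coNP\subseteq\NPpoly$.
\item Some filter $T$ has $\suc_1(T,C)=1$ for every satisfiable circuit $C$.
\item There are a filter $T$ and integers $K=K(n)\ge1$ such that, for all sufficiently large $n$, every satisfiable $3$-CNF formula $C$ with $n$ variables has
\[\suc_K(T,C)\ge\frac{\log(2K)}{n^{1-\delta}}.\]
\end{enumerate}
In particular, a pruning procedure that isolates with probability $n^{-1+\delta}$ implies $\coNP\subseteq\NPpoly$.
\end{thm}

\begin{proof}
The statement that no string lexicographically smaller than $x$ satisfies $C$ is in $\coNP$. Under (1), it defines a filter which keeps only the first solution, so (2) holds. Clearly (2) implies (3) with $K=1$.

Assume (3), and consider $3$-CNF formulas on $h$ variables. For each ordered pair of literals $\alpha,\beta$, add a variable $y_{\alpha\beta}$, for a total of $\ell=h+4h^2$ variables. Let $\Delta$ be the $3$-CNF formula stating that $y_{\alpha\beta}=\alpha\vee\beta$ for all $\alpha,\beta$. Let $I$ be the set of formulas $\Delta\wedge\chi$, where $\chi$ is a $2$-CNF formula on the $\ell$ variables with no repeated clause. Then $s$ can be taken polynomial in $h$. Replacing each clause $\alpha\vee\beta\vee\gamma$ by $y_{\alpha\beta}\vee\gamma$ and adding $\Delta$ turns any $3$-CNF formula on $h$ variables into an equisatisfiable member of $I$.

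Take $k=1$, $m=\lceil(5(\ell+1))^{1/\delta}\rceil$, and $n=m(\ell+1)$. If $\varphi_{i,b}=\Delta\wedge\chi_{i,b}$, then we can write
\[C_\Phi=\bigwedge_{i=1}^m\Big(\Delta(w_i)\wedge\big(b_i\vee\chi_{i,0}(w_i)\big)\wedge\big(\neg b_i\vee\chi_{i,1}(w_i)\big)\Big).\]
This is a $3$-CNF formula once $b_i$ and $\neg b_i$ are distributed over the clauses. Moreover,
\[\frac1{n^{1-\delta}}=\frac{n^\delta}{m(\ell+1)}\ge\frac5m,\]
so \eqref{eq:success} holds for all large $h$. By Theorem~\ref{theorem:general}, unsatisfiability of $3$-CNF formulas has nondeterministic circuits of polynomial size. This problem is $\coNP$-complete, so (1) holds.
\end{proof}

Taking $K$ large shows that even a much weaker reduction in the number of witnesses is unlikely to be possible.

\begin{cor}\label{cor:few}
Let $0<\delta<1$ and $K=\lfloor2^{n^{1-\delta}}\rfloor$. If some filter has $\suc_K(T,n)=\Omega(1)$, then $\coNP\subseteq\NPpoly$.
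\end{cor}

\begin{proof}
Since $\log(2K)/n^{1-\delta/2}\to0$, we can apply Theorem~\ref{theorem:main} with $\delta/2$.
\end{proof}

This also extends the results of \cite{HNOS,Ogihara} from logarithmically many queries to almost linearly many. A partial function $g$ is in NPSV if some nondeterministic polynomial-time machine has an accepting path exactly on the domain of $g$ and outputs the value of $g$ on every accepting path. An oracle for $g$ returns the value or reports that it is undefined. Prefix search finds a solution of a satisfiable circuit with $n$ inputs using $n$ such queries.

\begin{cor}
Let $0<\delta<1$. Suppose that a polynomial-time algorithm finds a solution of every satisfiable circuit with $n$ inputs using at most $n^{1-\delta}$ adaptive queries to a function in NPSV. Then $\coNP\subseteq\NPpoly$.
\end{cor}

\begin{proof}
Simulate the algorithm nondeterministically within its time and query bounds. At each query, either guess and verify the value, or answer \textit{undefined} without verification. Each query has at most two possible answers, so there are at most $2^{n^{1-\delta}}$ possible outputs, and the true output is among them. Keeping the outputs that satisfy the circuit gives a filter to which Corollary~\ref{cor:few} applies.
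\end{proof}

\subsection{The optimal order}

The factor $n^\delta$ in Theorem~\ref{theorem:main} arises because each subround costs $\ell+1$ variables. If $k$ is proportional to $\ell$, then each subround costs only a constant number of variables. The array is then exponentially large in $\ell$, so we need an exponential form of the assumption $\coNP\not\subseteq\NPpoly$. Hypotheses of this kind were studied in \cite{CGIMPS}.

\begin{thm}\label{theorem:tight}
Suppose that for some $\alpha>0$ and all large $\ell$, every nondeterministic circuit which recognizes unsatisfiability of $3$-CNF formulas on $\ell$ variables, with no repeated clause, has size at least $2^{\alpha\ell}$. Then for every filter $T$, there is a constant $A$ such that
\[\suc_K(T,n)\le\frac{A\log(2K)}n\]
for all large $n$ and all $K\ge1$. The bound is witnessed by a satisfiable CNF formula with at most $n^2$ clauses.
\end{thm}

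\begin{proof}
Let $I$ be the set of these $3$-CNF formulas on $\ell$ variables, so that $s$ is polynomial in $\ell$. We write $C_\Phi$ as a CNF formula. For each slot $(i,b)$ and each clause $\kappa$ of $\varphi_{i,b}$, it has the clause $(b_i\ne b)\vee\kappa(w_i)$, where $b_i\ne b$ is a disjunction of $k$ literals. It also has one clause for each padding bit. Let $c$ be the constant from Theorem~\ref{theorem:general} for this rule. Given a large $n$, choose
\[k=\left\lfloor\frac{\log n}2\right\rfloor,\qquad\ell=\left\lceil\frac{2c\log n}\alpha\right\rceil,\qquad m=\left\lfloor\frac n{\ell+k}\right\rfloor.\]
Then $C_\Phi$ has at most $O(m2^k\ell^3)+n\le n^2$ clauses, and
\[(sn2^k)^c\le(sn^{3/2})^c<n^{2c}\le2^{\alpha\ell}.\]
By Theorem~\ref{theorem:general}, \eqref{eq:success} must fail for every $K$. Thus some satisfiable $C_\Phi$ has $\suc_K(T,C_\Phi)<5\log(2K)/(mk)$. Since $mk=\Omega(n)$, this gives the desired bound.
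\end{proof}

Theorems~\ref{theorem:vv} and \ref{theorem:tight} together give the next result.

\begin{cor}
Under the hypothesis of Theorem~\ref{theorem:tight}, for any $K=K(n)$ with $1\le K\le2^n$, the largest order of $\suc_K(T,n)$ that a filter can achieve is $\Theta(\log(2K)/n)$. In particular, the Valiant--Vazirani procedure is optimal up to a constant factor.
\end{cor}

\section{Bounds for pruning procedures}\label{section:det}

In this section, we assume that $R\in\Ppoly$ and obtain deterministic circuits. Here we use the guarantee $\suc_1(T,n)$ on circuits of every size, including those that are much larger than $n$. Let $Z(\ell,s)$ be the least size of a deterministic circuit that decides satisfiability of circuits with $\ell$ inputs and description length at most $s$. Exhaustive search gives $Z(\ell,s)\le2^\ell s^{O(1)}$. The following lemma uses probes to reduce the number of inputs.

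\begin{lem}\label{lemma:down}
For every pruning procedure $T$, there is an integer $c\ge2$ such that if $2\le m\le\ell\le s$ and $\suc_1(T,m(\ell+1))\ge5/m$, then
\[Z(\ell,s)\le s^cZ(m,s^c).\]
\end{lem}

\begin{proof}
Let $s'=s^{O(1)}$ bound the description length of the circuits that the procedure in Theorem~\ref{theorem:vv} produces from circuits of length at most $s$. Let $I$ be the set of circuits with $\ell$ inputs, description length at most $s'$, and at most one solution. We use Section~\ref{section:adversary} with $k=K=1$, $n=m(\ell+1)$, and $s'$ in place of $s$. For all $\mu_0$ and $\mu_1$, Lemma~\ref{lemma:adversary} gives a probe $\pi$ such that the indicator $f(\varphi)$ of $N_\pi(\varphi)\ge1$ satisfies $\EE_{\mu_0}f-\EE_{\mu_1}f\ge1/(2m)$.

Each slot that is live for the string $v$ of $\pi$ holds a fixed circuit with exactly one solution, and we hard-wire these solutions. By Remark~\ref{remark:free}, each label $z\in\{0,1\}^m$ that begins with $v$ belongs to exactly one solution $x(z)$ of $C_\Phi$, and $x(z)$ can be assembled from the hard-wired data. So $f(\varphi)=1$ exactly when some $z$ begins with $v$ and has $(C_\Phi,\rho,x(z))\in R$. Since $R\in\Ppoly$, this is the satisfiability problem for a circuit with $m$ inputs, whose description is computed from $\varphi$ by a circuit of size $s^{O(1)}$. Thus the deterministic case of Lemma~\ref{lemma:minimax} decides satisfiability on $I$ with $s^{O(1)}$ gates and $s^{O(1)}$ satisfiability tests, each for a circuit with $m$ inputs and length $s^{O(1)}$.

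Now consider all circuits with $\ell$ inputs and length at most $s$. By a union bound, we can fix $O(\ell s)$ random strings for the procedure in Theorem~\ref{theorem:vv} so that every satisfiable circuit is isolated by at least one of them. Apply the circuit from the last paragraph to each of the resulting pruned circuits, and accept if any is declared satisfiable. If the input is unsatisfiable, then all of the pruned circuits lie in $I_0$. Otherwise, at least one lies in $I_1$. This gives the bound for a sufficiently large $c$.
\end{proof}

\begin{thm}\label{theorem:det}
Let $T$ be a pruning procedure.
\begin{enumerate}
\item If $\suc_1(T,n)\ge n^{-1/2+\delta}$ for some $\delta>0$ and all large $n$, then every language in $\NP$ has circuits of quasipolynomial size.
\item If $\suc_1(T,n)\ge(\log n)^{-a}$ for some $a>0$ and all large $n$, then $\NP\subseteq\Ppoly$.
\end{enumerate}
\end{thm}

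\begin{proof}
For (1), we may assume that $\delta<1/2$. Let $m=\lceil\ell^{1-\delta}\rceil$. For all $\ell$ above some constant, we have $m\le\ell^{1-\delta/2}$ and $m(\ell+1)\le\ell^2$, and hence
\[\suc_1(T,m(\ell+1))\ge\ell^{-1+2\delta}\ge\frac5m.\]
After $t=O(\log\log\ell)$ applications of Lemma~\ref{lemma:down}, the number of inputs is bounded by a constant, and we use exhaustive search. This gives
\[Z(\ell,s)\le s^{c+c^2+\dots+c^t}\cdot s^{O(c^t)}=2^{(\log s)^{O(1)}}.\]

For (2), let $m=\lceil(\log\ell)^{a+1}\rceil$. For large $\ell$, we have $\suc_1(T,m(\ell+1))\ge(2\log\ell)^{-a}\ge5/m$. Two applications of Lemma~\ref{lemma:down} leave $(\log\log\ell)^{O(1)}\le\log s$ inputs. Exhaustive search then gives $Z(\ell,s)\le s^{O(1)}$.
\end{proof}

\section{Future Work}\label{section:future}

Theorem~\ref{theorem:main} identifies the exact assumption under which no filter improves on linear hashing by a polynomial factor. For pruning procedures, a weaker assumption might suffice. Does a pruning procedure with success probability $n^{-1+\delta}$ imply $\NP\subseteq\Ppoly$? The proof of Theorem~\ref{theorem:det} stops at the exponent $1/2$, since beyond that point the label is longer than the witness it replaces.

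Theorem~\ref{theorem:tight} removes the factor $n^\delta$, but it needs an exponential hypothesis. We do not know whether success probability $\omega(1/n)$ already collapses the polynomial hierarchy. Also, the constant $A$ in that theorem depends on the filter, and it would be interesting to replace it with an absolute constant.

Finally, our bounds apply to reductions from which a solution of the original circuit can be recovered. They leave open the best success probability of a randomized reduction from satisfiability to unique satisfiability that need not preserve witnesses in any way.

\end{document}
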